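# Optimal Sample Complexity for Learning to Classify Quantum States

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner receives $n$ labelled quantum states from an unknown source and must predict the label of one more. Optimal rates for this task are known for qubits and for pure states. We determine its sample complexity for arbitrary mixed states in dimension $d$, with any number of labels, up to absolute constants. The learner competes with all measurements whose non-default outcomes have total trace at most $r$, and $r=d$ allows every measurement. Excess error $\epsilon$ takes $\Theta(\min\{rd/\epsilon^2,\ r^2/\epsilon^3\})$ examples in the agnostic case and $\Theta(\min\{rd/\epsilon,\ r^2/\epsilon^2\})$ in the realizable case. Learning is therefore possible independently of dimension, but each classical rate acquires an unavoidable factor $r/\epsilon$. A learner that first reduces its training set to classical data needs $\Omega(rd/\epsilon^2)$ examples in the agnostic case. As a corollary, the optimal discrimination error of unknown states with joint support of dimension $R$ is reached to within $\epsilon$ from $\Theta(R^2/\epsilon^2)$ examples. The agnostic learner performs empirical risk minimization with swap operators in place of empirical frequencies.

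## 1. Introduction

The sample complexity of classification is a starting point of statistical learning theory. A binary class of VC dimension $r$ is learned to expected excess error $\epsilon$ from $\Theta(r/\epsilon)$ examples when some member makes no errors, and from $\Theta(r/\epsilon^2)$ examples in general [1]. When the examples are quantum states, a classifier is a measurement. The best measurement for a known source is described by the theory of Helstrom, Holevo, Yuen, Kennedy and Lax [2, 3]. The problem for an unknown source has been studied for over two decades under the names *quantum template matching*, *programmable discrimination* and *quantum learning* [4–9]. To our knowledge, its sample complexity for general mixed states has remained open.

Two general methods are available. The first estimates the states and then designs a measurement. Its cost grows with the dimension, which is exponential in the number of qubits. The second uses the training copies to simulate a Hamiltonian on the test state. It avoids the dimension, but applies directly only to two labels, and its cost grows as $\epsilon^{-3}$. Comparison with the classical theory suggests that this exponent should be improvable to two.

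We show that it can be improved for low-rank data, and that it cannot be improved for arbitrary data. A direction that is known only through quantum copies cannot be tested without sometimes accepting states orthogonal to it. In high dimension a source can place constant probability on such states. The resulting cost is captured by the *effective dimension*
$$
d_\epsilon=\min\{d,\ r/\epsilon\}.
$$

Our main algorithm is *Coherent Empirical Risk Minimization* (CERM). A classical histogram rule counts the training points of each label that equal the test point. CERM replaces each equality test by a swap of the two registers and performs the measurement that is optimal for the resulting operators. It never forms an estimate of the source.

The contributions are as follows. **(i)** CERM learns agnostically from $O(rd_\epsilon/\epsilon^2)$ examples, with no logarithms and no dependence on the number of labels. **(ii)** For two labels, a circuit of size $\mathrm{poly}(n,\log d)$ attains this rate. **(iii)** Every learner needs $\Omega(rd_\epsilon/\epsilon^2)$ examples. **(iv)** Programmable discrimination of states with joint support of dimension $R$ has sample complexity $\Theta(R^2/\epsilon^2)$. **(v)** Without quantum memory, the lower bound holds with $d$ in place of $d_\epsilon$. **(vi)** The realizable sample complexity is $\Theta(rd_\epsilon/\epsilon)$.

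## 2. Related Work

*Programmable discrimination.*—Early formulations are due to Sasaki and Carlini and to Bergou and Hillery [4]. Hayashi, Horibe and Hashimoto treated pure states [5]. Guţă and Kotłowski found the asymptotically optimal classifier for two qubit states [6], and further optimal machines for qubits and pure states appear in [7, 8]. Banchi et al. survey the statistical questions [9]. These works give sharp constants for special families. Our bounds hold up to constants for all states and sample sizes.

*Learning a classical description.*—Rank-$R$ tomography uses $O(Rd/\epsilon^2)$ copies [10] and yields a plug-in classifier. PAC learning of measurement classes is studied in [11], and PAC learning of functions of quantum states in [12]. Proposition 5 limits every method that outputs a classical description of its measurement. Li, Theil, Harrow and Chuang prove exponential advantages of coherent over measurement-based protocols for other inference tasks [13].

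*Density matrix exponentiation.*—Lloyd, Mohseni and Rebentrost showed that swapping with a copy of $\rho$ acts on average as $\rho$ [14]. Kimmel et al. extended their simulation method to linear combinations of states [15], and it has been used to implement the two-state Helstrom measurement [16]. For two labels, an upper bound of $r^2/\epsilon^3$ up to logarithms can be assembled from these tools. We use the same swap identity. The new points are the optimality of this rate, the treatment of arbitrarily many labels, and the faster rates for low-rank and realizable sources.

*Limits on programmable measurements.*—The tradeoff between the number of copies of a pure state and the false acceptance rate of a test for it is known [17]. Our Proposition 4 follows the commutator arguments behind quantitative Wigner–Araki–Yanase theorems [18]. We keep track of individual matrix entries, so that the bound can be summed over many rotations.

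## 3. Coherent Empirical Risk Minimization

*Problem setting.*—There are $K\ge2$ labels $0,\dots,K-1$. A *source* is a family of positive semidefinite operators $\rho_y$ on $\mathbb C^d$ whose traces $p_y$ sum to one. An example is the state
$$
\sigma=\sum_y\rho_y\otimes|y\rangle\langle y|
$$
of a data register and a label register. A *classifier* is a POVM $N=(N_y)$ on $\mathbb C^d$, with error
$$
\operatorname{err}(N)=1-\sum_y\operatorname{tr}(N_y\rho_y).
$$

For an integer $1\le r\le d$, let
$$
\mathcal H_r=\Big\{N:\ \sum_{y\ne0}\operatorname{tr}N_y\le r\Big\},
\qquad \operatorname{opt}_r=\min_{N\in\mathcal H_r}\operatorname{err}(N).
$$
This class contains every classifier that outputs the default label $0$ outside some $r$-dimensional subspace, and $\mathcal H_d$ contains all classifiers. For two labels, its classical counterpart is the class of sets of at most $r$ points, which has VC dimension $r$.

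A *learner* is a POVM $(M_y)$ on a test register $\mathbb C^d$ and $n$ examples. It may depend on $d,K,r,n,\epsilon$, but not on the source. For an operator $B$ on these registers, define an operator on the test register by
$$
\mathbb E[B]=\operatorname{tr}_{1,\dots,n}\big[B\,(I\otimes\sigma^{\otimes n})\big].
$$
The map $\mathbb E$ is positive and unital, and it commutes with left and right multiplication by operators on the test register. The learner induces the classifier $m_y=\mathbb E[M_y]$. The probability that it mislabels a fresh example is exactly $\operatorname{err}(m)$.

We consider two objectives.

- **Agnostic learning:** $\operatorname{err}(m)\le\operatorname{opt}_r+\epsilon$ for every source.
- **Realizable learning:** $\operatorname{err}(m)\le\epsilon$ for every source with $\operatorname{opt}_r=0$.

Writing $\Delta_y=\rho_y-\rho_0$, we have
$$
\operatorname{err}(N)=1-p_0-g(N),\qquad g(N):=\sum_{y\ne0}\operatorname{tr}(N_y\Delta_y).
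$$
It therefore suffices to compare the *gains* $g$.

Let $S_i$ swap the test register with the data register of example $i$. Let $\Lambda_{i,y}$ project the label of that example onto $y$. Define the Hermitian operators
$$
X_y=\sum_{i=1}^nS_i\Lambda_{i,y},\qquad J_y=X_y/n .
$$

> **Algorithm 1: CERM**
>
> **Input:** $n$ examples, a test state, and a penalty $\tau>0$.
>
> 1. Set $B_0=0$ and $B_y=J_y-J_0-\tau I$ for $y\ne0$.
> 2. Choose a POVM $(M_y)$ on all registers that maximizes $\sum_y\operatorname{tr}(M_yB_y)$.
> 3. Perform this measurement and output its outcome.

The optimization in step 2 does not involve the source. For two labels, it is solved by the projector onto the eigenvalues of $J_1-J_0$ above $\tau$. In general we use only the optimality conditions of [3]: for Hermitian $B_y$ and a maximizing POVM, the operator
$$
Z=\sum_yM_yB_y\quad\text{is Hermitian, and}\quad Z\succeq B_y\ \text{ for all }y. \tag{1}
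$$

*Structural properties.*—The swap operators have the right mean, and their fluctuations do not depend on the dimension.

**Proposition 1 (Moments).** Let $E_y=J_y-\rho_y\otimes I$. Then $\mathbb E[E_y]=0$ and $\mathbb E[E_y^2]\preceq(p_y/n)I$.

*Proof.* The identity $\operatorname{tr}_2[S(I\otimes\rho)]=\rho$ gives $\mathbb E[S_i\Lambda_{i,y}]=\rho_y$. Applying it twice gives $\mathbb E[S_i\Lambda_{i,y}S_j\Lambda_{j,y}]=\rho_y^2$ for $i\ne j$. Also $(S_i\Lambda_{i,y})^2=\Lambda_{i,y}$, which has expectation $p_yI$. Hence $\mathbb E[E_y^2]=(p_yI-\rho_y^2)/n$. ∎

For the POVM of Algorithm 1, put
$$
z=\mathbb E[Z],\qquad m_+=\sum_{y\ne0}m_y,\qquad G=\sum_{y\ne0}m_y\Delta_y .
$$
Then $\operatorname{tr}G=g(m)$. Applying $\mathbb E$ to (1) gives
$$
z\succeq0,\qquad z\succeq\Delta_y-\tau I\quad(y\ne0). \tag{2}
$$

**Proposition 2 (Gain in one direction).** Let $u$ be a unit vector and $q=\langle u|m_+|u\rangle$. Then
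$$
\operatorname{Re}\langle u|G|u\rangle\ \ge\ \langle u|z|u\rangle+\frac{\tau q}{2}-\frac1{n\tau}.
$$
If $q\ge\eta:=8/(n\tau^2)$, the last term can be omitted.

*Proof.* Let $M_+=\sum_{y\ne0}M_y$. Expanding $Z$ gives
$$
z=G-\tau m_++\sum_{y\ne0}\mathbb E[M_yE_y]-\mathbb E[M_+E_0].
$$
The functional $\omega(B)=\langle u|\mathbb E[B]|u\rangle$ is a state. By Cauchy–Schwarz, the inequality $M_y^2\preceq M_y$, and Proposition 1,
$$
\Big|\sum_{y\ne0}\omega(M_yE_y)\Big|
\le\Big(\sum_{y\ne0}\omega(M_y^2)\Big)^{1/2}\Big(\sum_{y\ne0}\omega(E_y^2)\Big)^{1/2}
\le\sqrt{\frac{q(1-p_0)}n}.
$$
Likewise $|\omega(M_+E_0)|\le\sqrt{qp_0/n}$. Therefore
$$
\operatorname{Re}\langle u|G|u\rangle\ge\langle u|z|u\rangle+\tau q-\sqrt{2q/n}.
$$
Finally, $\sqrt{2q/n}\le\tau q/2+1/(n\tau)$ always, and $\sqrt{2q/n}\le\tau q/2$ when $q\ge\eta$. ∎

Summing Proposition 2 over a basis costs $1/(n\tau)$ per dimension. The next proof shows that this cost is needed in at most $1/\tau$ dimensions.

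**Theorem 1 (Agnostic upper bound).** Let $R=\operatorname{rank}\sum_y\rho_y$. For every source and every $K$, CERM satisfies both
$$
\operatorname{err}(m)-\operatorname{opt}_r\le\min\{r,R\}\,\tau+\frac{R}{n\tau} \tag{3}
$$
and
$$
\operatorname{err}(m)-\operatorname{opt}_r\le3r\tau+\frac{17}{n\tau^2}. \tag{4}
$$
In particular, with $\tau=\epsilon/(6r)$ it learns agnostically from $O(rd_\epsilon/\epsilon^2)$ examples.

*Proof.* Fix $N\in\mathcal H_r$. For any projector $T$ we have $\sum_{y\ne0}TN_yT\preceq T$. Thus (2) gives
$$
\operatorname{tr}(Tz)\ge\sum_{y\ne0}\operatorname{tr}(TN_yTz)
\ge\sum_{y\ne0}\operatorname{tr}(N_yT\Delta_yT)-\tau\min\{r,\operatorname{rank}T\}. \tag{5}
$$

For (3), let $T$ project onto the support of $\sum_y\rho_y$. Then $GT=G$ and $T\Delta_yT=\Delta_y$. Summing Proposition 2 over an orthonormal basis of this support gives $g(m)\ge\operatorname{tr}(Tz)-R/(n\tau)$. Now apply (5).

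For (4), split each $\rho_y=H_y+L_y$, where $H_y$ is its spectral part with eigenvalues greater than $\tau$. Then $0\preceq L_y\preceq\tau I$. The span $\mathcal V$ of the ranges of all the $H_y$ has dimension at most $\sum_yp_y/\tau=1/\tau$.

Diagonalize the compression of $m_+$ to $\mathcal V^\perp$. Let $Q$ project onto its eigenvectors with eigenvalues below $\eta$, and let $T=I-Q$. Then
$$
H_yQ=0,\qquad Qm_+Q\preceq\eta I.
$$
The range of $T$ has an orthonormal basis consisting of a basis of $\mathcal V$ and vectors with $q\ge\eta$. Proposition 2 gives
$$
\operatorname{Re}\operatorname{tr}(TG)\ge\operatorname{tr}(Tz)+\frac\tau2\operatorname{tr}(Tm_+)-\frac1{n\tau^2}. \tag{6}
$$

On the range of $Q$ only the operators $L_y$ contribute:
$$
\operatorname{tr}(QG)=\sum_{y\ne0}\operatorname{tr}(Qm_yL_y)-\operatorname{tr}(Qm_+L_0).
$$
Let $W\succeq0$ and $0\preceq L\preceq\tau I$, and set
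$$
a=\operatorname{tr}(QWQL),\qquad b=\operatorname{tr}(TWTL)\le\tau\operatorname{tr}(TW).
$$
We have $\operatorname{tr}(QWL)=a+\operatorname{tr}(QWTL)$. The last term is the Hilbert–Schmidt inner product of $W^{1/2}QL^{1/2}$ and $W^{1/2}TL^{1/2}$. Its modulus is therefore at most $\sqrt{ab}\le a+b/4$, and
$$
-b/4\le\operatorname{Re}\operatorname{tr}(QWL)\le2a+b/4 .
$$
Apply the lower bound to each pair $(m_y,L_y)$. Apply the upper bound to $(m_+,L_0)$, for which $a\le\eta\operatorname{tr}L_0\le\eta$. This yields
$$
\operatorname{Re}\operatorname{tr}(QG)\ge-2\eta-\frac\tau2\operatorname{tr}(Tm_+). \tag{7}
$$

Adding (6) and (7) gives $g(m)\ge\operatorname{tr}(Tz)-17/(n\tau^2)$. Finally,
$$
\|\Delta_y-T\Delta_yT\|=\|(L_y-L_0)-T(L_y-L_0)T\|\le2\tau .
$$
So (5) gives $\operatorname{tr}(Tz)\ge g(N)-3r\tau$, which proves (4). ∎

*Circuit resources.*—We do not know an efficient implementation of step 2 for general $K$. For two labels an approximate threshold suffices.

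**Proposition 3 (Two labels).** For $K=2$, agnostic learning from $n=O(rd_\epsilon/\epsilon^2)$ examples is possible with $\mathrm{poly}(n,\log d)$ gates.

*Proof.* Let $\tau=\epsilon/r$. The operator $Y=J_1-J_0$ is an average of $n$ signed swaps, so it has a block-encoding with $\mathrm{poly}(n,\log d)$ gates. Singular value transformation [19] uses this encoding $O(\tau^{-1}\log(1/\epsilon))$ times to perform a measurement with $M_1=f(Y)$. Here $0\le f\le1$, with $f\le\epsilon$ below $\tau$ and $f\ge1-\epsilon$ above $2\tau$.

Let $u$ be a unit eigenvector of $\Delta_1$ with eigenvalue $\mu$. It contributes $\mu\langle u|m_1|u\rangle$ to $g(m)$. By the calculation in Proposition 1, $Y$ has mean $\mu$ and variance at most $1/n$ in the state $|u\rangle\langle u|\otimes\sigma^{\otimes n}$. The best gain in $\mathcal H_r$ is the sum of the positive eigenvalues among the $r$ largest.

By Chebyshev's inequality, a negative eigenvalue costs at most
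$$
\epsilon|\mu|+\frac{|\mu|}{n(|\mu|+\tau)^2}.
$$
A positive eigenvalue contributes a nonnegative amount, which falls short of $\mu$ by at most $\epsilon\mu+\max\{4\tau,1/(n\tau)\}$. Since $\|\Delta_1\|_1\le1$ and $r\le d_\epsilon$, the excess error is at most
$$
\epsilon+4r\tau+\frac{r+d_\epsilon}{n\tau}\le5\epsilon+\frac{2rd_\epsilon}{n\epsilon}.
$$
Rescaling $\epsilon$ completes the proof. ∎

*Optimality.*—We make three reductions, which apply to all lower bounds below. Assume $d\ge3$.

First, replace $r$ by $\min\{r,\lfloor d/3\rfloor\}\ge r/5$. This makes the task easier and changes the claimed bounds by constants. We may thus assume $3r\le d$.

Second, our sources use only the labels $0$ and $1$. Replacing every other output by $0$ cannot increase the error. We describe the learner by $M=M_1$ and write $m=m_1$.

Third, average the learner over a Haar-random unitary applied to all $n+1$ data registers. This preserves its guarantee because $\mathcal H_r$ is unitarily invariant. The averaged learner is *covariant*: replacing each $\rho_y$ by $U\rho_yU^\dagger$ replaces $m$ by $UmU^\dagger$.

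A learner has *classical memory* if $M=\sum_oN^o\otimes F_o$, where $(F_o)$ is a POVM on the training set and $0\preceq N^o\preceq I$. The reductions preserve this form. By Carathéodory's theorem, the Haar average can be written as a finite mixture.

**Proposition 4 (Sensitivity).** Fix a covariant learner, a source, and an orthonormal basis of $\mathbb C^d$. There are numbers $\beta(x,x')\ge0$, indexed by basis vectors, such that
$$
\sum_x\beta(x,x')\le\langle x'|m|x'\rangle \tag{8}
$$
and the following holds. Let $A$ be skew-Hermitian. Suppose $\rho_y=\rho'_y+\rho''_y$, where both parts are positive semidefinite and $\rho''_y$ commutes with $A$. Put $F=\sum_y\operatorname{tr}(A^\dagger A\rho'_y)$. Then
$$
|\langle x|[A,m]|x'\rangle|^2\le2nF\,\big(\beta(x,x')+\beta(x',x)\big). \tag{9}
$$
For a learner with classical memory, $\beta$ can be taken symmetric.

*Proof.* Define $M_{xx'}=(\langle x|\otimes I)M(|x'\rangle\otimes I)$ and
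$$
\beta(x,x')=\operatorname{tr}\big(\sigma^{\otimes n}M_{xx'}^\dagger M_{xx'}\big).
$$
The sum in (8) equals $\langle x'|\mathbb E[M^2]|x'\rangle$, and $M^2\preceq M$.

Split $\sigma=\sigma'+\sigma''$ according to the given decomposition. Let $\phi'$ and $\phi''$ purify the two parts, using orthogonal reference spaces. Then $\phi_t=e^{tA}\phi'+\phi''$ purifies $e^{tA}\sigma e^{-tA}$, and $\|\phi_t-\phi_0\|\le|t|\sqrt F$.

Adjust the phase of $\phi_t$ so that $\langle\phi_0|\phi_t\rangle\ge0$, which cannot increase this distance. Since $1-c^n\le n(1-c)$ for $c\in[0,1]$, the vectors $\Phi_t=\phi_t^{\otimes n}$ satisfy $\|\Phi_t-\Phi_0\|\le|t|\sqrt{nF}$. By covariance,
$$
\begin{aligned}
|\langle x|(e^{tA}me^{-tA}-m)|x'\rangle|
&=|\langle\Phi_t|M_{xx'}|\Phi_t\rangle-\langle\Phi_0|M_{xx'}|\Phi_0\rangle|\\
&\le\|\Phi_t-\Phi_0\|\,\big(\|M_{xx'}\Phi_t\|+\|M_{x'x}\Phi_0\|\big).
\end{aligned}
$$
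Dividing by $|t|$, letting $t\to0$ and squaring gives (9).

For classical memory, use a Naimark dilation to make the $F_o$ orthogonal projectors, and repeat the argument on the dilated space. It gives $\beta(x,x')=\sum_o\Pr(o)\,|\langle x|N^o|x'\rangle|^2$, which is symmetric and satisfies (8). ∎

**Theorem 2 (Agnostic lower bound).** For $d\ge3$ and $\epsilon\le1/24$, every agnostic learner uses $\Omega(rd_\epsilon/\epsilon^2)$ examples.

*Proof.* Set
$$
\theta=12\epsilon,\qquad D=\min\{d-2r,\lfloor r/\theta\rfloor\},\qquad\lambda=\frac\theta{6r}.
$$
Then $D\ge r$ and $D=\Omega(d_\epsilon)$. Choose orthonormal vectors $u_1,\dots,u_r,v_1,\dots,v_r,e_1,\dots,e_D$ and extend them to a basis. Let $P$ project onto the span of these $2r+D$ vectors, and put $\kappa=1-\lambda(2r+D)\in[1/2,1]$. With $\psi_j^\pm=\sqrt{1-\theta^2}\,u_j\pm\theta v_j$, take
$$
\rho_1=\frac\kappa{2r}\sum_j|\psi_j^+\rangle\langle\psi_j^+|,\qquad
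\rho_0=\frac\kappa{2r}\sum_j|\psi_j^-\rangle\langle\psi_j^-|+\lambda P .
$$
Then
$$
\Delta_1=\gamma\sum_j\big(|u_j\rangle\langle v_j|+|v_j\rangle\langle u_j|\big)-\lambda P,
\qquad\gamma=\frac{\kappa\theta\sqrt{1-\theta^2}}r\in\Big[\frac\theta{3r},\frac\theta r\Big].
$$

The projector onto the vectors $(u_j+v_j)/\sqrt2$ defines a member of $\mathcal H_r$ with gain $r(\gamma-\lambda)\ge r\gamma/2$. Since $\epsilon\le r\gamma/4$, the learner has gain at least $r\gamma/4$. Put
$$
a=\sum_j|\langle v_j|m|u_j\rangle|,\qquad h=\operatorname{tr}(Pm).
$$
It follows that $2\gamma a-\lambda h\ge r\gamma/4$. In particular $a>0$, and hence $h>0$. Using $\lambda/\gamma\ge1/6$, we obtain $2a\ge r/4+h/6$, so
$$
a^2\ge rh/24. \tag{10}
$$

For each pair $(j,k)$, apply Proposition 4 with
$$
A=|e_k\rangle\langle v_j|-|v_j\rangle\langle e_k|,\qquad\rho_0''=\lambda P,\qquad\rho_1''=0.
$$
Here $F=\kappa\theta^2/r\le\theta^2/r$ and $\langle e_k|[A,m]|u_j\rangle=\langle v_j|m|u_j\rangle$. Sum (9) over $j$ and $k$, and use Cauchy–Schwarz:
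$$
\frac{Da^2}r\le D\sum_j|\langle v_j|m|u_j\rangle|^2
\le\frac{2n\theta^2}r\sum_{j,k}\big(\beta(e_k,u_j)+\beta(u_j,e_k)\big). \tag{11}
$$
By (8), the last sum is at most $h$. Combining this with (10) gives $n\ge rD/(48\theta^2)$. ∎

*Remark.* The background term $\lambda P$ is what forces the exponent three. Inequality (11) says that a learner with few examples can respond to the directions $v_j$ only by accepting many other directions. The background charges for each of them, and it can cover up to order $r/\epsilon$ directions.

*Programmable discrimination.*—Taking $r=d$ compares the learner with the best measurement for the known source.

**Corollary 1.** With $\tau=n^{-1/2}$, the error of CERM exceeds the optimal discrimination error by at most $2R/\sqrt n$, for every $d$ and $K$. The learner need not know $R$ or the support. For $R\ge3$ and $\epsilon\le1/24$, the sample complexity over sources of rank at most $R$ is $\Theta(R^2/\epsilon^2)$.

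*Proof.* The upper bound is (3) with $r=d$. For the lower bound, restrict to sources on a fixed $R$-dimensional subspace and apply Theorem 2 with $r=d=R$. ∎

*The advantage of quantum memory.*—The saturation at dimension $r/\epsilon$ requires keeping the training set in quantum form.

**Proposition 5 (Classical memory).** For $d\ge3$ and $\epsilon\le1/24$, every agnostic learner with classical memory uses $\Omega(rd/\epsilon^2)$ examples, even if it measures all of them jointly.

*Proof.* Use the source of Theorem 2 with $\lambda=0$, $\kappa=1$ and $D=d-2r$. The best gain is $r\gamma$, so $2\gamma a\ge r\gamma-\epsilon$ and $a\ge r/4$. Since $\beta$ is symmetric, the last sum in (11) is at most $2\sum_j\langle u_j|m|u_j\rangle\le2r$. Thus $n\ge rD/(64\theta^2)$. ∎

Table 1 collects these results together with those of the next section.

**Table 1.** Sample complexity for expected excess error $\epsilon$.

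| Setting | Examples | Reference |
|---|---|---|
| Classical binary data, agnostic | $\Theta(r/\epsilon^2)$ | [1] |
| Quantum data, agnostic | $\Theta(\min\{rd/\epsilon^2,\ r^2/\epsilon^3\})$ | Theorems 1 and 2 |
| Quantum data, agnostic, classical memory | $\Omega(rd/\epsilon^2)$ | Proposition 5 |
| Rank-$R$ quantum data, all measurements | $\Theta(R^2/\epsilon^2)$ | Corollary 1 |
| Classical binary data, realizable | $\Theta(r/\epsilon)$ | [1] |
| Quantum data, realizable | $\Theta(\min\{rd/\epsilon,\ r^2/\epsilon^2\})$ | Theorem 3 |

## 4. Realizable Classification

Suppose some $N\in\mathcal H_r$ has zero error. Then $N_y$ is the identity on the support of $\rho_y$. The supports are therefore mutually orthogonal, and the ranks $r_y=\operatorname{rank}\rho_y$ satisfy
$$
\sum_{y\ne0}r_y\le r,\qquad\sum_yr_y\le d.
$$
In this case we test the operators $X_y$ one at a time, starting with the largest threshold.

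> **Algorithm 2: Descending swap thresholds**
>
> **Input:** $n$ examples, a test state, a set of labels $\mathcal Y$, and a number $t_0>0$.
>
> 1. Read the training labels. Choose an integer $\ell\ge0$ with $2^\ell t_0\ge n$.
> 2. For $t=2^\ell t_0,\dots,2t_0,t_0$, and for each $y\in\mathcal Y$, perform the projective test "$X_y\ge t$". At the first acceptance, output $y$ and stop.
> 3. If no test accepts, output $0$.

We use the following standard facts [20, 21]. On $(\mathbb C^s)^{\otimes(k+1)}$, the sum $X$ of the swaps of one register with the other $k$ is a Jucys–Murphy element. The Schur–Weyl components are indexed by Young diagrams $\nu$ with $k+1$ boxes and at most $s$ rows. Let $f_\nu$ and $D_\nu$ be the dimensions of the corresponding irreducible representations of the symmetric group and of $GL_s$.

On the symmetric-group factor, each diagram $\mu$ obtained by deleting one box of $\nu$ contributes an eigenvalue of $X$ with multiplicity $f_\mu$. This eigenvalue is the *content* $c(\nu/\mu)$ of the deleted box, its column index minus its row index. In particular, $X\succeq-(s-1)I$. Moreover,
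$$
D_\nu=\frac{f_\nu}{(k+1)!}\prod_{\square\in\nu}(s+c(\square)),
\qquad\sum_\mu D_\mu\le sD_\nu . \tag{12}
$$
The inequality follows from Pieri's rule, since each representation $\mu$ occurs in the tensor product of $\nu$ with $(\mathbb C^s)^*$.

Now suppose the test example has label $a$, and fix the training labels. The joint state commutes with $X_a$. It is therefore a mixture of its normalized projections onto the eigenspaces of $X_a$. Let $c$ denote the eigenvalue in this mixture. We have $-r_a<c\le n$.

**Proposition 6 (Swap counts).** For a realizable source, the following hold.

1. Given the training labels and $c$, the test "$X_y\ge t$" for $y\ne a$ and $t>0$, performed alone, accepts with probability at most $r_y/t$.
2. Averaging over the training labels and $c$,
$$
p_a\,\mathbf E\Big[\frac1{c+r_a}\Big]\le\frac{r_a}{n+1}.
$$

*Proof.* Conditioning on $c$ leaves the test register supported in $\operatorname{supp}\rho_a$ and uncorrelated with the examples labelled $y$. It is thus a mixture of pure states $u$ orthogonal to $\operatorname{supp}\rho_y$. For each such $u$, the observable $X_y$ has mean zero. The registers on which it acts lie in a common space of dimension $r_y+1$, so its outcomes are at least $-r_y$. Markov's inequality for $X_y+r_y$ proves the first claim.

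For the second, suppose $k$ training examples have label $a$, and put $s=r_a$. A tensor power of a state is maximally mixed on the symmetric-group factor of each Schur–Weyl component. Given the diagram $\nu$, equation (12) yields
$$
\mathbf E\Big[\frac1{c+s}\,\Big|\,\nu\Big]
=\sum_\mu\frac{f_\mu}{f_\nu\,(s+c(\nu/\mu))}
=\sum_\mu\frac{D_\mu}{(k+1)D_\nu}\le\frac s{k+1}.
$$
Since $k$ is binomial with parameters $n$ and $p_a$, we have $p_a\mathbf E[1/(k+1)]\le1/(n+1)$. ∎

**Theorem 3 (Realizable sample complexity).** On a realizable source, Algorithm 2 has error at most

- $64rd/n$, if $\mathcal Y$ contains all labels and $t_0=d$;
- $40r/\sqrt n$, if $\mathcal Y$ consists of the nonzero labels and $t_0=\sqrt n\ge r$.

For $d\ge3$ and $\epsilon\le1/24$, the realizable sample complexity is $\Theta(rd_\epsilon/\epsilon)$.

*Proof.* We use Gao's union bound [22]. Suppose that each of several projective tests, performed alone on a state, fails to give a specified outcome with probability $\delta_i$. Then performing them in sequence gives all the specified outcomes with probability at least $1-4\sum_i\delta_i$.

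Both parameter choices satisfy $\sum_{y\in\mathcal Y}r_y\le t_0$. Condition on $a$, the training labels and $c$. The tests of label $a$, performed alone, then have deterministic outcomes.

Suppose first that $a\in\mathcal Y$ and $c\ge t_0$. Let $t_*>c/2$ be the largest threshold not exceeding $c$. The algorithm succeeds if the test $(t_*,a)$ accepts and all earlier tests reject. With $b_a=\sum_{y\in\mathcal Y\setminus\{a\}}r_y$, Proposition 6 bounds the error by
$$
4\sum_{t\ge t_*}\frac{b_a}t\le\frac{16b_a}c\le\frac{32b_a}{c+r_a}. \tag{13}
$$

If $a\ne0$ and $c<t_0$, the error is at most $1\le2t_0/(c+r_a)$. Thus every nonzero label has conditional error at most $32t_0/(c+r_a)$. By Proposition 6, these labels contribute at most $32t_0r/n$ in total.

If $a=0$, and either $0\notin\mathcal Y$ or $c<t_0$, the algorithm succeeds when all tests reject. Its error is then at most $8r/t_0$. For the second parameter choice, the total is therefore at most $40r/\sqrt n$.

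For the first choice, $c<t_0$ implies $8r/t_0\le16r/(c+r_0)$, while for $c\ge t_0$ we use (13) with $b_0\le r$. So label $0$ has conditional error at most $32r/(c+r_0)$ and contributes at most $32rd/n$. This proves both upper bounds.

For the lower bound, make the reductions of Section 3 and set
$$
\lambda=8\epsilon/r,\qquad D=\min\{d-2r,\lfloor r/(16\epsilon)\rfloor\}.
$$
Then $D\ge r$, $D=\Omega(d_\epsilon)$ and $\lambda(r+D)\le1$. Choose basis vectors $v_1,\dots,v_r,e_0,\dots,e_D$, and take the realizable source
$$
\rho_1=\lambda\sum_{j=1}^r|v_j\rangle\langle v_j|,\qquad
\rho_0=\lambda\sum_{k=1}^D|e_k\rangle\langle e_k|+\big(1-\lambda(r+D)\big)|e_0\rangle\langle e_0|.
$$
Write $\alpha_j=\langle v_j|m|v_j\rangle$ and $q_k=\langle e_k|m|e_k\rangle$ for $k\ge1$. Error at most $\epsilon$ implies
$$
\sum_j(1-\alpha_j)+\sum_kq_k\le r/8 .
$$
Hence the average of $\alpha_j-q_k$ over pairs $(j,k)$ is at least $7/8$, and $\sum_j\alpha_j+\sum_kq_k\le9r/8$.

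Apply Proposition 4 with $A=|e_k\rangle\langle v_j|-|v_j\rangle\langle e_k|$ and $\rho''_y=0$. Here $F=2\lambda$ and $\langle e_k|[A,m]|v_j\rangle=\alpha_j-q_k$. Summing (9) over all pairs and using (8) gives
$$
rD\Big(\frac78\Big)^2\le\sum_{j,k}(\alpha_j-q_k)^2\le4n\lambda\cdot\frac{9r}8 .
$$
Therefore $n\ge rD/(48\epsilon)$. ∎

*Remark.* In high dimension, even a noiseless rank-one concept takes $\Theta(\epsilon^{-2})$ examples. For classical data, that rate appears only in the agnostic case.

## 5. Conclusion

Classification of quantum states follows the classical realizable and agnostic formulas, with the VC dimension $r$ replaced by $r\min\{d,r/\epsilon\}$. The bounds are tight up to absolute constants for any number of labels. The lower bounds allow arbitrary joint measurements on the training set and the test state, so the exponents $\epsilon^{-2}$ and $\epsilon^{-3}$ belong to the learning problem itself.

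Three questions remain. The first is whether the agnostic rate can be attained by efficient circuits for many labels. The second is how the two rates interpolate when the optimal error is small but positive. The third concerns reuse. Our upper bounds cover one prediction from a training set, and the cost of a long sequence of predictions from the same quantum memory is not determined here.
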